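\documentclass[10pt]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\step}[1]{\par\medskip\textbf{Step #1}\ }

\title{The uniqueness threshold in stochastic production planning\\ with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted production planning over an infinite horizon, with $N$
goods, two economic regimes, quadratic production cost and nonnegative,
locally H\"older holding costs. The Hamilton--Jacobi--Bellman system has a
unique nonnegative solution on $\R^N$ for all holding costs that are
$O(|x|^2\log^\kappa|x|)$ if and only if $\kappa\le3$ when $N\ge2$, and if and
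only if $\kappa\le10/3$ when $N=1$. The threshold is created by the switching:
if the two holding costs are comparable, uniqueness holds at any growth.
Uniqueness fails exactly when, from some initial state, the optimal cost cannot
be approached with bounded inventory. A variant of our example shows that, with
three regimes, comparability of the costs cannot be dropped from the known
uniqueness theorem for the ergodic system.
\end{abstract}

\section{Introduction}

Our aim is to determine when the Hamilton--Jacobi--Bellman (HJB) system of
production planning with regime switching identifies the optimal cost, once the
bound on the inventory is removed. In economic terms, we ask when a large
warehouse is almost as good as an unlimited one.

Diffusion models of production planning were studied in \cite{BSVD}, and demand
that follows the business cycle in \cite{CLP}. Our starting point is the paper
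\cite{CCP} of Canepa, Covei and Pirvu. It has two regimes and convex holding
costs of at most quadratic growth, and production stops when the inventory
leaves a ball. Solutions on the whole space are constructed in \cite{CP}. The
closest uniqueness theorem is due to Covei \cite{C}, who allows finitely many
regimes and a range of power production costs. For quadratic production cost it
assumes that both the holding costs and the nonnegative solutions are
$O(1+|x|^2)$.

The theory of a single equation suggests that such upper bounds should be
unnecessary. The uniqueness criterion of Alvarez \cite{A} restricts solutions
only from below, and \cite{BQR} proves uniqueness for superquadratic parabolic
equations with data bounded below and of arbitrary growth. For ergodic systems,
Arapostathis, Biswas and Roychowdhury \cite{ABR} prove uniqueness for regular
coercive costs that are either comparable to each other or comparable to
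suitably close powers of $|x|$. They note that the coupling obstructs the usual
scalar argument.

We show that with two regimes an upper bound is really needed, and we find the
critical one on the logarithmic scale. It is $|x|^2\log^3|x|$ for two or more
goods and $|x|^2\log^{10/3}|x|$ for one good, whatever the volatilities and the
positive switching and discount rates. Up to and including this growth the
nonnegative solution is unique. For every larger power of the logarithm there
are smooth coercive costs with a continuum of nonnegative solutions, and for
these costs bounded plans are not nearly optimal. If the two costs are
comparable, no growth condition is needed. Convexity of the holding costs is
not assumed anywhere.

The examples work like a ratchet. Each change of regime makes the current
inventory expensive, blocks the way back, and opens a cheap passage to a larger
inventory. A planner with unlimited storage follows these passages forever,
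while a planner with a finite warehouse must eventually stop and pay. The
uniqueness proof shows that no such mechanism can operate at or below the
critical growth. Like \cite{ABR}, it tests the equations against the occupation
measure of the optimal plan. The new point is an estimate that transfers
integrability from the expensive regime to the cheap one.

Section \ref{sec2} describes the model. Section \ref{sec3} states and proves
the main theorem, then gives the verification result and an ergodic example
with three regimes.

\section{Formulation of the model}\label{sec2}

Let $W$ be an $N$-dimensional Brownian motion and $\epsilon(t)$ an independent
Markov chain on $\{1,2\}$, which leaves state $i$ at rate $a_i>0$. A
\emph{plan} is a progressively measurable net production rate $p(t)\in\R^N$
with almost surely locally square integrable paths. The net inventory follows
\[
dy(t)=p(t)\,dt+\sigma_{\epsilon(t)}\,dW(t),\qquad y(0)=x,\quad\epsilon(0)=i,
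\]
where $\sigma_1,\sigma_2\ne0$. Regime $i$ has a discount rate $\alpha_i>0$ and
a holding cost $f_i:\R^N\to[0,\infty)$, assumed locally H\"older continuous.

\subsection{The Objective}

With $A(t)=\int_0^t\alpha_{\epsilon(s)}ds$, the cost of a plan is
\[
J(x,i;p)=E\int_0^\infty e^{-A(t)}\big(|p(t)|^2+f_{\epsilon(t)}(y(t))\big)\,dt .
\]
This discount factor is the one that leads to the system of \cite{CCP} when
$\alpha_1\neq\alpha_2$; see \cite[Remark 3.1]{C}. A plan is \emph{bounded} if
there is a constant $R$ such that almost surely $|y(t)|\le R$ for all $t$. We
want to minimize $J$ over all plans and over bounded plans, and to compare the
two values.

\section{The Methodology}\label{sec3}

Throughout, $j=3-i$ is the other regime. Put
\[
\nu_i=\frac{\sigma_i^2}2,\qquad\beta_i=a_i+\alpha_i,\qquad
\theta_i=\frac{a_i}{\beta_i}\in(0,1),\qquad
D_i(z)=\beta_iz_i-a_iz_j,\qquad\rho(x)=16+|x|^2 .
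\]
The HJB system is
\begin{equation}\label{hjb}
\cH_i[z]:=-\nu_i\Delta z_i+\tfrac14|\nabla z_i|^2+D_i(z)=f_i
\quad\text{in }\R^N,\quad i=1,2 .
\end{equation}
Solutions, subsolutions ($\cH_i[z]\le f_i$) and supersolutions
($\cH_i[z]\ge f_i$) are of class $C^2$. Our main result is the following.

\begin{theorem}\label{main}
Fix $a_i,\alpha_i>0$ and $\sigma_i\neq0$. Let $\kappa_1=10/3$, and let
$\kappa_N=3$ for $N\ge2$.
\begin{enumerate}
\item[(a)] If $f_1,f_2\le C\rho\log^{\kappa_N}\rho$, then \eqref{hjb} has
exactly one nonnegative solution.
\item[(b)] For every $\kappa>\kappa_N$ there are $C^\infty$ costs with
$c\rho\le f_i\le C\rho\log^\kappa\rho$ for which \eqref{hjb} has a continuum of
nonnegative solutions. All of them are $O(\rho\log^{\kappa/2}\rho)$, and two of
them, $v$ and $Z$, satisfy $\inf v_i/Z_i=0$ for $i=1,2$.
\item[(c)] If $f_1\le C(\rho+f_2)$ and $f_2\le C(\rho+f_1)$, then \eqref{hjb}
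has exactly one nonnegative solution, whatever the growth of the costs.
\end{enumerate}
\end{theorem}

The positive constants $c,C$ may change from line to line, and $\asymp$ means
equality up to such factors. They do not depend on $x$, on running indices or
on truncation parameters. We fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on
$(-\infty,1]$ and to $0$ on $[2,\infty)$, and set $\chi_R(x)=\chi(|x|/R)$ for
$R\ge1$. We will often use the identity
\begin{equation}\label{sum}
a_2D_1(z)+a_1D_2(z)=a_2\alpha_1z_1+a_1\alpha_2z_2 .
\end{equation}

\subsection{The smallest and the largest solution}

This subsection adapts standard arguments. The exponential change of variable
is the one used in \cite{CCP}. Logarithmic barriers and solutions that blow up
at the boundary come from Lasry and Lions \cite{LL}. On the unit ball let
$\psi(y)=-16\max(\nu_1,\nu_2)\log(1-|y|^2)$. Direct computation gives a
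constant $C_0>0$ with
\begin{equation}\label{psi}
\nu_i\Delta\psi\le\tfrac18|\nabla\psi|^2+C_0 .
\end{equation}

\begin{lemma}\label{ext}
System \eqref{hjb} has nonnegative solutions $v\le V$ such that every
nonnegative supersolution lies above $v$ and every subsolution lies below $V$.
If $v\ne V$, there is a continuum of nonnegative solutions. If $f_1,f_2\le CF$
with $F=\rho\log^\kappa\rho$ and $\kappa\ge0$, then every nonnegative solution
satisfies
\begin{equation}\label{apriori}
|\nabla z_i|\le C\sqrt F,\qquad z_i\le C\sqrt{\rho F}.
\end{equation}
\end{lemma}

\begin{proof}
If $z$ is a subsolution and $\tilde z$ a supersolution on a ball, then
$\max_i(z_i-\tilde z_i)$ has no positive interior maximum. Indeed, at such a
point $\cH_i[z]-\cH_i[\tilde z]\ge\alpha_i(z_i-\tilde z_i)>0$. This is the
comparison principle.

For $k\ge0$, the system on $B_R=\{|x|<R\}$ with boundary values $z_1=z_2=k$ has
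a solution $z^{R,k}\ge0$. To see this, note that $0$ is a subsolution and a
large constant is a supersolution, and apply the monotone iteration of
\cite[proof of Theorem 4.3, Step 2]{C}. It rests on the theorem of \cite{AC}
that a scalar Dirichlet problem with at most quadratic gradient growth has a
solution between ordered sub- and supersolutions, with $W^{2,r}$ bounds for
$r<\infty$.

By \eqref{psi}, the pair with both components equal to
\begin{equation}\label{barrier}
\psi\Big(\frac{x-x_0}r\Big)+
\frac{C_0r^{-2}+\sup_{B(x_0,r)}(f_1+f_2)}{\min(\alpha_1,\alpha_2)}
\end{equation}
is a supersolution on $B(x_0,r)$ that is infinite on the boundary. It bounds
every solution defined on a larger ball. Next, $u=e^{-z_i/4\nu_i}$ satisfies
$4\nu_i^2\Delta u=(f_i-D_i(z))u$. Harnack's inequality and the interior
gradient estimate \cite{GT}, after scaling, give
\begin{equation}\label{grad}
|\nabla z_i(x)|\le C\sqrt H\quad\text{if }|f_i-D_i(z)|\le H
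\text{ on }B(x,H^{-1/2}).
\end{equation}
With Schauder estimates, families of nonnegative solutions are therefore
precompact in $C^2_{\rm loc}$.

Put $v^R=z^{R,0}$ and $V^R=\lim_{k\to\infty}z^{R,k}$. The latter solves the
system in $B_R$ and tends to infinity at $\partial B_R$. By comparison, as
$R\to\infty$ the $v^R$ increase and the $V^R$ decrease, and their limits $v$
and $V$ have the stated extremal properties. Suppose $v_i(x_0)<t<V_i(x_0)$.
Comparison shows that $z^{R,k}$ is continuous in $k$, so for each $R>|x_0|$
some $k$ gives $z_i^{R,k}(x_0)=t$. A limit as $R\to\infty$ is a nonnegative
solution with $z_i(x_0)=t$.

Finally, if $f_i\le CF$, then \eqref{barrier} with $r=1$ gives $z_i\le CF$. Now
\eqref{grad} gives the first bound in \eqref{apriori}, and integration along
rays gives the second.
\end{proof}

The pair $v^R$ solves the boundary value problem of \cite{CCP}.

\subsection{Uniqueness}

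Let $b_i=-\frac12\nabla v_i$ and
$\cL_i\phi=-\nu_i\Delta\phi_i-b_i\cdot\nabla\phi_i+D_i(\phi)$. We first
construct solutions of the adjoint system, which play the role of discounted
occupation densities. The bound on their logarithmic gradients follows an idea
of Bogachev and R\"ockner \cite{BR} for invariant measures.

\begin{lemma}\label{dens}
Let $0\le\mu\in C_c^\infty(\R^N)$, $\mu\not\equiv0$. There are positive
$m_1,m_2\in C^2(\R^N)$ such that, with $\xi_i=\nu_i\nabla\log m_i-b_i$,
\begin{gather}
-\operatorname{div}(\xi_im_i)+\beta_im_i=a_jm_j+\mu,\label{fp}\\
\int\big(\rho+f_i+|b_i|^2+|\xi_i|^2\big)m_i<\infty .\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
Equations \eqref{fp} form the linear system adjoint to $\cL$. The Dirichlet
problem for $\cL$ on $B_R$ obeys the maximum principle. By the Fredholm
alternative and duality, \eqref{fp} has a solution $m^R\ge0$ on $B_R$ with zero
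boundary values. Its outer normal derivatives are nonpositive, so Green's
formula gives
\[
\sum_i\int m_i^R\,\cL_i\phi\le\int\mu(\phi_1+\phi_2)
\quad\text{for all $C^2$ pairs }\phi\ge0 .
\]
Apply this to $\phi=(1,1)$, to $\phi=v$ and to $\phi=(|x|^2,|x|^2)$. In these
cases $\cL_i\phi$ equals $\alpha_i$, equals $f_i+|b_i|^2$, and is at least
$\frac12\alpha_i|x|^2-C(1+|b_i|^2)$, respectively. Hence
$\int(\rho+f_i+|b_i|^2)m_i^R\le C$. By interior estimates a subsequence
converges in $C^2_{\rm loc}$ to a solution of \eqref{fp} with the same bound.
It is positive by the strong maximum principle.

It remains to bound $\xi_i$. Let $g_i=a_jm_j+\mu-\beta_im_i$. Then
$\int g_i\chi_R=-\int m_i(\nu_i\Delta\chi_R+b_i\cdot\nabla\chi_R)\to0$, so
$\int g_i=0$. Distinguishing whether $a_im_i\ge e^{-|x|}$, we find
\begin{equation}\label{logm}
m_i\big(\log^-(a_im_i)\big)^2\le|x|^2m_i+Ce^{-|x|/2}\in L^1 .
\end{equation}
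For $k>0$ let $\eta_i=\min\{\log(a_im_i),k\}$, and test \eqref{fp} with
$\chi_R^2(\eta_i-k)$. We have
$\xi_i\cdot\nabla m_i\ge(|\xi_i|^2-|b_i|^2)m_i/(2\nu_i)$, and the term with
$\nabla\chi_R$ is handled by Young's inequality and \eqref{logm}. Thus, for
fixed $k$ and $R\to\infty$,
\[
\sum_i\frac1{4\nu_i}\int_{\{\eta_i<k\}}\chi_R^2|\xi_i|^2m_i
\le C+\int\chi_R^2\sum_i\eta_ig_i+o(1).
\]
Moreover
\[
\sum_i\eta_ig_i=-(a_1m_1-a_2m_2)(\eta_1-\eta_2)+\sum_i(\mu-\alpha_im_i)\eta_i
\le\sum_i\big(a_i\mu m_i+\alpha_im_i\log^-(a_im_i)\big).
\]
The right side is integrable and independent of $k$. Let $R\to\infty$ and then
$k\to\infty$.
\end{proof}

For the rest of this subsection suppose that $z\ne v$ is a nonnegative
solution. Put $w=z-v\ge0$ and $U=w_1+w_2$. Choose $\mu$ with $\int\mu U>0$, and
put $m=m_1+m_2$. Subtracting the equations gives
\begin{equation}\label{weq}
\cL_iw+\tfrac14|\nabla w_i|^2=0 .
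\end{equation}
Multiplying by $hm_i$, with $h$ Lipschitz and compactly supported, we get
\begin{equation}\label{weak}
\int\Big[h\big(\xi_i\cdot\nabla w_i+\tfrac14|\nabla w_i|^2+D_i(w)\big)
+\nu_i\nabla h\cdot\nabla w_i\Big]m_i=0 .
\end{equation}
With $h=\zeta^2$, Young's inequality yields
\begin{equation}\label{cacc}
\int\zeta^2\big(\tfrac18|\nabla w_i|^2+D_i(w)\big)m_i
\le2\int|\zeta\xi_i+2\nu_i\nabla\zeta|^2m_i .
\end{equation}

\begin{lemma}\label{crit}
We have $\int Um=\infty$. If $U\le C\rho\log^2\rho$, then also
$\int Um/\log\rho=\infty$.
\end{lemma}

\begin{proof}
Suppose that one of the assertions fails. Then $\int Um/\rho<\infty$, and
$\int U\omega\,m<\infty$ for
\[
\omega=\min\Big\{1,\frac{\log(1+U/\rho)}{\log\rho\,\log\log\rho}\Big\},
\]
since in the second case $\omega\le C/\log\rho$. Taking
$\zeta=\chi_R\rho^{-1/2}$ in \eqref{cacc} gives
$\int|\nabla w_i|^2m_i/\rho<\infty$.

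For $t\ge16$ let $h(t)=\chi(\log\log\log t-k)$, so that
$|h'(t)|\le C/(t\log t\log\log t)$. The functions
\[
h_i=h(\rho+w_i),\qquad\phi_i=\int_\rho^{\rho+w_i}h(t)\,dt
\]
have compact support. Testing \eqref{fp} with $\phi_i$ and summing gives
\[
\int\mu(\phi_1+\phi_2)=\sum_i\int\big(\xi_i\cdot\nabla\phi_i+D_i(\phi)\big)m_i .
\]
Subtract \eqref{weak} with test function $h_i$, and discard the term
$-\frac14h_i|\nabla w_i|^2$:
\[
\int\mu(\phi_1+\phi_2)\le\sum_i\int\Big[(h_i-h(\rho))\,\xi_i\cdot\nabla\rho
+D_i(\phi)-h_iD_i(w)-\nu_i\nabla h_i\cdot\nabla w_i\Big]m_i .
\]
At each point the bracket vanishes for large $k$. The oscillation of $h$ on
$[\rho,\rho+U]$ is at most $C\omega$, so $|\phi_l-h_iw_l|\le CU\omega$ for
$l=1,2$. The bracket is therefore bounded in absolute value by
\[
C\big(|\xi_i|\sqrt\rho+U\omega+|\nabla w_i|^2/\rho+1\big),
\]
which is integrable against $m_i$. Letting $k\to\infty$ gives $\int\mu U\le0$,
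a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
The hypothesis and \eqref{energy} give $\int(f_1+f_2)m<\infty$ and
$\sqrt m\in H^1(\R^N)$. Multiplying \eqref{hjb} by $\zeta^2$ and using Young's
inequality,
\[
\int D_i(z)\zeta^2\le\int f_i\zeta^2+4\nu_i^2\int|\nabla\zeta|^2 .
\]
Take $\zeta=\chi_R\sqrt m$ in both equations and combine them by \eqref{sum}.
We obtain $\int(z_1+z_2)m<\infty$, which contradicts Lemma \ref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $F=\rho\log^{\kappa_N}\rho$ and $d_i=D_i(w)^+$. By \eqref{apriori} and
\eqref{sum},
\begin{equation}\label{dbounds}
|\nabla w_i|\le C\sqrt F,\qquad U\le C\sqrt{\rho F},\qquad
U\asymp\max(d_1,d_2).
\end{equation}
There are four steps. Step 1 proves the main estimate, Step 2 settles
$N\ge2$, and Steps 3 and 4 settle $N=1$.

\step1 The functions $\zeta=\chi_R\min\{1,d_i/\rho\}$ have uniformly bounded
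gradients and vanish where $D_i(w)\le0$. By \eqref{cacc} and \eqref{energy},
$\int_{\{d_i\ge\rho\}}d_im_i<\infty$. Since $\int\rho m_i<\infty$, it follows
that
\begin{equation}\label{own}
\int d_im_i<\infty .
\end{equation}
We now pass from $m_i$ to $m_j$. Testing \eqref{fp} with a compactly supported
Lipschitz function $\varphi\ge0$ gives
\begin{equation}\label{transfer}
a_j\int\varphi\,m_j\le\int\big(|\xi_i||\nabla\varphi|+\beta_i\varphi\big)m_i .
\end{equation}
Take $\varphi=\chi_Rd_i^{3/2}F^{-1/2}$. Since
$|\nabla\chi_R|+|\nabla\log F|\le C\rho^{-1/2}$, the bounds \eqref{dbounds}
give $\varphi\le Cd_i$ and $|\nabla\varphi|\le C\sqrt{d_i}$. So
$\int\varphi\,m\le C\int(|\xi_i|^2+d_i)m_i$ for both $i$. Letting $R\to\infty$,
\begin{equation}\label{key}
\int U^{3/2}F^{-1/2}m<\infty .
\end{equation}

\step2 If $N\ge2$, then $F=\rho\log^3\rho$, and H\"older's inequality gives
\[
\int\frac{U}{\log\rho}\,m\le
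\Big(\int U^{3/2}F^{-1/2}m\Big)^{2/3}\Big(\int\rho\,m\Big)^{1/3}<\infty .
\]
As $U\le C\rho\log^{3/2}\rho$, this contradicts Lemma \ref{crit}.

\step3 Let $N=1$. Put $\Gamma_i=-\xi_im_i$ and $T(x)=\int_x^\infty m$. By
\eqref{energy}, $T(x)\le Cx^{-2}$ for $x>0$. Both $\Gamma_i$ and
$\Gamma_i'=a_jm_j+\mu-\beta_im_i$ are integrable, so $\Gamma_i\to0$ at
infinity. Hence, to the right of the support of $\mu$,
\begin{equation}\label{flux}
|\Gamma_i|\le CT,\qquad
\Gamma_1+\Gamma_2=\int_x^\infty(\alpha_1m_1+\alpha_2m_2)\ge cT .
\end{equation}
By \eqref{fp} and \eqref{weq}, the function
$\Omega=\sum_i(\nu_iw_i'm_i+w_i\Gamma_i)$ satisfies
$\Omega'=\mu U+\frac14\sum_i(w_i')^2m_i$. It is nondecreasing and not constant.
After the reflection $x\mapsto-x$ if necessary, $\Omega\ge c$ for large $x$,
and so $c\le C(\sqrt F\,m+UT)$. Integrating over $[x,x+1]$ and using
\eqref{dbounds}, we get $c\le C(\sqrt{F(x)}+U(x))T(x)$. Since $\sqrt F\,T\to0$,
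\begin{equation}\label{UT}
U(x)\ge c/T(x)\quad\text{for large }x .
\end{equation}

Let $T_n=T(2^n)$ and $\tau_n=4^nT_n$. We have $(T^{-1/2})'=\frac12T^{-3/2}m$,
so \eqref{key} and \eqref{UT} give
\[
\sum_kF(2^k)^{-1/2}\big(T_k^{-1/2}-T_{k-1}^{-1/2}\big)<\infty .
\]
Also $\sum_{n\ge k}F(2^n)^{-1/2}\le CF(2^k)^{-1/2}$. Exchanging the order of
summation shows that $\sum_nF(2^n)^{-1/2}T_n^{-1/2}$ converges, that is,
\begin{equation}\label{sumA}
\sum_nn^{-5/3}\tau_n^{-1/2}<\infty .
\end{equation}

\step4 We prove an opposite bound on $\tau_n$. Let
$\hat w_i=\max\{w_i,\theta_iw_j\}$. Then $\hat w_i\asymp U$ and
$D_i(\hat w)\le d_i$. Indeed, $D_i(\hat w)=0$ if $w_i\le\theta_iw_j$, and
otherwise $D_i(\hat w)\le D_i(w)$.

The function $\hat w_i$ has no positive local maximum. Suppose it has one. If
$w_i>\theta_iw_j$ there, then $w_i$ has a local maximum and \eqref{weq} gives
$D_i(w)\le0$, which is absurd. Otherwise $w_j$ has a positive local maximum and
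\eqref{weq} gives $w_j\le\theta_jw_i\le\theta_1\theta_2w_j$, which is also
absurd. Since $\hat w_i\to\infty$ as $x\to+\infty$ by \eqref{UT}, both
$\hat w_i$ are nondecreasing for large $x$.

Put $Y=\log(\hat w_1\hat w_2)$. Then $Y(2^n)\le Cn$ by \eqref{dbounds}. Let $G$
be the set of large $n$ with $Y(2^n)-Y(2^{n-1})\le\Lambda$. For a large fixed
$\Lambda$, the set $G$ contains at least half of the integers in $(k,2k]$ for
all large $k$. Thus $\sum_{n\in G}1/n=\infty$.

Let $n\in G$ and divide $[2^{n-1},2^n]$ into $K$ equal intervals. On one of
them, say $I$, each $\hat w_l$ varies by a factor of at most $e^{\Lambda/K}$.
By \eqref{sum}, some $i$ has $D_i(\hat w)\ge c(\hat w_1+\hat w_2)$ at the left
end of $I$. For a large fixed $K$ this persists on $I$, with $c/2$ in place of
$c$. Hence $d_i\ge cU(2^n)\ge c/T_n$ on $I$. The numbers
\[
e_n=\sum_l\int_{2^{n-1}}^{2^n}(d_l+\xi_l^2)m_l
\]
are summable by \eqref{energy} and \eqref{own}, and $\int_Im_i\le Ce_nT_n$.
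Apply \eqref{transfer} with a cutoff supported in $I$ and equal to $1$ on its
middle half $I'$. The Cauchy--Schwarz inequality and $T_n\le C4^{-n}$ give
\[
\int_{I'}m\le C2^{-n}e_nT_n^{1/2}+Ce_nT_n\le C2^{-n}e_nT_n^{1/2}.
\]
By \eqref{flux},
\[
c\,2^nT_n\le\int_{I'}(\Gamma_1+\Gamma_2)
\le e_n^{1/2}\Big(\int_{I'}m\Big)^{1/2}\le Ce_n2^{-n/2}T_n^{1/4}.
\]
So $\tau_n^{3/4}\le Ce_n$ for $n\in G$. With \eqref{sumA}, H\"older's
inequality yields
\[
\sum_{n\in G}\frac1n\le\Big(\sum_{n\in G}n^{-5/3}\tau_n^{-1/2}\Big)^{3/5}
\Big(\sum_{n\in G}\tau_n^{3/4}\Big)^{2/5}<\infty,
\]
a contradiction.
\end{proof}

\subsection{Non-uniqueness}

We will write down a pair $Z$, define the costs so that $Z$ is a solution, and
show that the smallest solution is much smaller. To bound $v$ from above we use
a sup-convolution, a standard device for viscosity solutions. With the kernel
$\psi$ it removes the Laplacian. Extend $v^R$ by zero outside $B_R$, and put
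\[
M_i(x)=\max_{|y|<1}\{v_i^R(x+y)-\psi(y)\}.
\]
For any continuous $h$ write $h^*(x)=\max_{|y|\le1}h(x+y)$. The functions $M_i$
are continuous and bounded, and $0\le v_i^R\le M_i\le v_i^*$.

\begin{lemma}\label{move}
\begin{enumerate}
\item[(i)] $D_i(M)\le f_i^*+C_0$ on $\R^N$.
\item[(ii)] Let $L,H\ge0$. If $f_i^*+C_0+a_i(M_j-L)\le H$ on a segment, then
$(M_i-\theta_iL)^+$ is $\sqrt{8H}$-Lipschitz on that segment.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ attain the maximum that defines $M_i(x)$. We claim that
\begin{equation}\label{first}
\tfrac18|\nabla\psi(y)|^2+D_i(M)(x)\le f_i^*(x)+C_0 .
\end{equation}
If $x+y\notin B_R$, then $0\le M_i(x)=-\psi(y)$. So $y=0$ and $M_i(x)=0$, and
\eqref{first} is clear. Otherwise, at the point $x+y$ we have
\[
\nabla v_i^R=\nabla\psi(y),\quad\Delta v_i^R\le\Delta\psi(y),\quad
v_i^R=M_i(x)+\psi(y),\quad v_j^R\le M_j(x)+\psi(y),
\]
and \eqref{first} follows from the equation and \eqref{psi}. This proves (i).

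At a point $x$ of the segment with $M_i(x)>\theta_iL$, \eqref{first} gives
$|\nabla\psi(y)|\le\sqrt{8H}$. Also $M_i(x+h)\ge M_i(x)+\psi(y)-\psi(y-h)$ for
small $h$. So the lower Dini derivatives of $(M_i-\theta_iL)^+$ at $x$, in both
directions, are at least $-\sqrt{8H}$. At the other points of the segment this
function has a minimum, and they are nonnegative. Continuity now gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Steps 1 and 2 construct $Z$ and the costs. Step 3 reduces the theorem to an
estimate for one change of regime. That estimate is proved in Step 4 for $N=1$
and in Step 5 for $N\ge2$.

\step1 Let $\gamma=\kappa/\kappa_N>1$ and $\delta_n=n^{-\gamma}$. Let $i_n=1$
for odd $n$ and $i_n=2$ for even $n$. Define
\[
u_{n+1}=\frac{u_n}{\theta_{i_n}},\qquad s_n=\delta_n\sqrt{u_n},\qquad
\ell_n=\begin{cases}\delta_n^{2/3}\sqrt{u_n},&N=1,\\[2pt]
\delta_n^{1/2}\sqrt{u_n},&N\ge2,\end{cases}
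\]
with $u_1$ so large that all $s_n\ge4$. These three sequences eventually grow
geometrically, and their consecutive terms are comparable. Divide $[0,\infty)$
into consecutive closed intervals $P_1,Q_1,P_2,Q_2,\dots$. The length of $Q_n$
is $s_n$. The length of $P_n$ is $\ell_n$ if $N=1$, and $s_n$ if $N\ge2$.

We define a smooth nondecreasing pair $S=(S_1,S_2)$ on $\R$, constant on
$(-\infty,0]$. On $P_n$ let $S_{i_n}=u_n$ and $S_{i_{n+1}}=u_{n+1}$. On $Q_n$
keep $S_{i_{n+1}}=u_{n+1}$, and let $S_{i_n}$ rise from $u_n$ to $u_{n+2}$
along a rescaled copy of a fixed smooth profile, flat at both ends. On
$P_n\cup Q_n$,
\[
D_{i_n}(S)=\beta_{i_n}(S_{i_n}-u_n)\ge0,\qquad
D_{i_{n+1}}(S)=a_{i_{n+1}}(u_{n+2}-S_{i_n})\ge0 .
\]
The two essential properties are
\begin{equation}\label{stair}
D_{i_n}(S)=0\ \text{ on }P_n,\qquad
S_{i_{n+1}}=u_{n+1}\ \text{ on }P_n\cup Q_n\cup P_{n+1}.
\end{equation}

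\step2 If $N=1$, put $\bar S(x)=S(|x|)$. If $N\ge2$, put
\[
\bar S(x)=S(x_2)\Big[1-\chi\Big(\frac{C_1x_1}{\ell(x_2)}\Big)\Big],\qquad
\ell(t)=(2+t^2)^{1/2}\log^{\gamma/2}(2+t^2),
\]
where $C_1$ will be fixed in Step 5. In this case, for $t\in P_n\cup Q_n$ we
have $1+t\asymp s_n$ and $\ell(t)\asymp\ell_n\ge s_n$. The derivatives of order
$r$ of the bracket are therefore $O(s_n^{-r})$ when $x_2\in P_n\cup Q_n$. For
$x_2\le0$, $\bar S$ and its derivatives are bounded.

Call \emph{level $n$} the set where $|x|$ (if $N=1$) or $x_2$ (if $N\ge2$) lies
in $P_n\cup Q_n$. At points of level $n$ in the support of $\bar S$ we have
$\rho\ge c\ell_n^2$, and hence $n\le C\log\rho$. At these points
\[
\bar S_i+|\nabla\bar S_i|^2\le Cu_n\delta_n^{-2}
=C\ell_n^2\delta_n^{-\kappa_N}\le C\rho\log^\kappa\rho,\qquad
|\Delta\bar S_i|\le C\delta_n^{-2}\le C\log^{2\gamma}\rho .
\]
Define $Z_i=\bar S_i+\rho+C_2$ and
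\[
f_i=\cH_i[Z]=-\nu_i(\Delta\bar S_i+2N)+\tfrac14|\nabla\bar S_i+2x|^2
+D_i(\bar S)+\alpha_i(\rho+C_2).
\]
Since $D_i(\bar S)\ge0$, a large $C_2$ gives
$c\rho\le f_i\le C\rho\log^\kappa\rho$. Thus $Z$ is a positive solution of
\eqref{hjb}, and $v\le Z$. Moreover,
\begin{equation}\label{flat}
f_i\le C\rho+D_i(\bar S)\quad\text{wherever }
\nabla\bar S_i=0\text{ and }\Delta\bar S_i=0 .
\end{equation}

\step3 We will find points $X_n$ with $Z_{i_n}(X_n)\ge u_n$, and an exponent
$q\le1$ with $q\gamma>1$, with the following property. Put
$g_n=\sup_{k\ge n}M_{i_k}(X_k)/u_k$. Then for all large $n$, uniformly in $R$,
\begin{equation}\label{goal}
f_{i_n}^*(X_n)\le C\delta_n^qu_n,\qquad
M_{i_n}(X_{n-1})\le u_n(g_n+C\delta_n^q).
\end{equation}
Assume this. Since $u_{n-1}=\theta_{i_{n-1}}u_n$, Lemma \ref{move}(i) at
$X_{n-1}$ gives
\[
\frac{M_{i_{n-1}}(X_{n-1})}{u_{n-1}}
\le\frac{M_{i_n}(X_{n-1})}{u_n}+C\delta_n^q\le g_n+C\delta_n^q .
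\]
Thus $g_{n-1}\le g_n+C\delta_n^q$. For fixed $R$ the pair $M$ is bounded, so
$g_n\to0$, and therefore $g_n\le C\sum_{k>n}\delta_k^q$. Letting $R\to\infty$,
\begin{equation}\label{small}
v_{i_n}(X_n)\le Cn^{1-q\gamma}u_n=o(u_n).
\end{equation}
So $\inf v_i/Z_i=0$ for both $i$. Lemma \ref{ext} gives the remaining
assertions of (b).

\step4 Let $N=1$, and define $X_n',X_n$ by $P_n=[X_n'-1,X_n+1]$. We use only
the following bounds, for some $q\in[\frac23,1]$ with $q\gamma>1$:
\begin{equation}\label{star}
v_1,\ v_2,\ f_{i_{n+1}}\le Cu_n\ \text{ on }P_n\cup Q_n,\qquad
f_{i_n}\le C\delta_n^qu_n\ \text{ on }P_n .
\end{equation}
They hold with $q=1$ by $v\le Z$, \eqref{stair} and \eqref{flat}, because
$\rho\asymp\ell_n^2=\delta_n^{4/3}u_n$ on level $n$. They contain the first
part of \eqref{goal}.

By Lemma \ref{move}(ii) with $L=0$, the function $M_{i_{n+1}}$ is
$C\sqrt{u_n}$-Lipschitz on $[X_n',X_{n+1}]$. Hence on $[X_n',X_n]$,
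\[
M_{i_{n+1}}\le u_{n+1}g_n+C\ell_n\sqrt{u_n}=u_{n+1}g_n+C\delta_n^{2/3}u_n .
\]
Apply Lemma \ref{move}(ii) to regime $i_n$ on $[X_n',X_n]$, with $L=u_{n+1}g_n$
and $H=C\delta_n^{2/3}u_n$. Since $M_{i_n}(X_n)\le u_ng_n=\theta_{i_n}L$, we get
\[
M_{i_n}(X_n')\le u_ng_n+C\ell_n\delta_n^{1/3}\sqrt{u_n}=u_n(g_n+C\delta_n).
\]
Finally, $M_{i_n}$ is $C\sqrt{u_n}$-Lipschitz on $[X_{n-1},X_n']$, which has
length $s_{n-1}+2$. This adds at most $C\delta_nu_n$ and proves \eqref{goal}.

\step5 Let $N\ge2$. We work in the plane $x_3=\dots=x_N=0$. Let $t_k$ be the
midpoint of $P_k$ and let $X_k=(\ell_k,t_k)$. Fix an integer $K$ such that
$q=1-2^{-K}$ satisfies $q\gamma>1$. Since $\ell(t_{n+K}+1)\le C\ell_{n-1}$, we
can fix $C_1$ so that, for all large $n$, we have $\bar S(x)=S(x_2)$ on the
unit neighbourhood in $\R^N$ of the rectangle
\[
[\ell_{n-1},\ell_{n+K}]\times[t_{n-1},t_{n+K}].
\]
On that neighbourhood $\rho\le C\ell_n^2=C\delta_nu_n$ and $v_i\le Z_i\le Cu_n$.
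In particular $Z_{i_n}(X_n)\ge u_n$.

Let $n-1\le k<n+K$ and $\ell_{n-1}\le r\le\ell_k$. By \eqref{stair} and
\eqref{flat},
\begin{equation}\label{lane}
f_{i_k}^*(r,t_k)\le C\delta_nu_n,
\end{equation}
which gives the first part of \eqref{goal}. Likewise $f^*_{i_{k+1}}\le Cu_n$ on
the segment from $(r,t_k)$ to $(r,t_{k+1})$. This segment has length at most
$Cs_n$, so Lemma \ref{move}(ii) with $L=0$ gives
\begin{equation}\label{up}
M_{i_{k+1}}(r,t_k)\le M_{i_{k+1}}(r,t_{k+1})+C\delta_nu_n .
\end{equation}
For $n\le k\le n+K$ define
\[
\omega_k=\max_{\ell_{n-1}\le r\le\ell_k}
\Big(\frac{M_{i_k}(r,t_k)}{u_k}-g_n\Big)^+ .
\]
Then $\omega_{n+K}\le C$. For $k<n+K$, apply Lemma \ref{move}(ii) to regime
$i_k$ on the segment from $(\ell_{n-1},t_k)$ to $X_k$, with $L=u_{k+1}g_n$. By
\eqref{lane} and \eqref{up} we may take $H=Cu_n(\omega_{k+1}+\delta_n)$. Since
$M_{i_k}(X_k)\le u_kg_n=\theta_{i_k}L$, we obtain
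\[
\omega_k\le C\ell_n\sqrt H/u_n\le C\sqrt{\delta_n(\omega_{k+1}+\delta_n)} .
\]
After $K$ iterations, $\omega_n\le C\delta_n^{1-2^{-K}}=C\delta_n^q$. Now
\eqref{up} with $k=n-1$ and $r=\ell_{n-1}$ gives
$M_{i_n}(X_{n-1})\le u_n(g_n+\omega_n+C\delta_n)$. This proves \eqref{goal}.
\end{proof}

\subsection{Verification}

Both extremal solutions are value functions. The proof is the usual martingale
argument, as in \cite{CCP,C} and, for bounded plans, \cite{LL}.

\begin{theorem}\label{ver}
For all nonnegative, locally H\"older holding costs,
\[
\inf_pJ(x,i;p)=v_i(x),\qquad\inf_{p\ \mathrm{bounded}}J(x,i;p)=V_i(x).
\]
The feedback $p^*(t)=-\frac12\nabla v_{\epsilon(t)}(y(t))$ attains the first
infimum. In particular, the two infima agree for all $(x,i)$ if and only if
\eqref{hjb} has a unique nonnegative solution.
\end{theorem}

\begin{proof}
Let $z$ solve the system in $B_r$ and be $C^2$ up to the boundary, and let
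$|x|<r$. Let $\tau$ be the minimum of $t$ and the exit time of $y$ from $B_r$.
If the expected cost up to $\tau$ is finite, It\^o's formula gives
\begin{equation}\label{ito}
z_i(x)=E\big[e^{-A(\tau)}z_{\epsilon(\tau)}(y(\tau))\big]
+E\int_0^\tau e^{-A}\Big(|p|^2+f_\epsilon(y)
-\big|p+\tfrac12\nabla z_\epsilon(y)\big|^2\Big)ds .
\end{equation}
We treat all plans in Step 1 and bounded plans in Step 2.

\step1 Taking $z=v^r$ and $t\to\infty$ gives $v_i^r(x)\le J(x,i;p)$ for every
plan. Hence $v_i(x)\le J(x,i;p)$. The feedback $p^*$ is locally Lipschitz, so
it defines $y$ up to an explosion time. By \eqref{ito} with $z=v\ge0$, its
expected cost up to that time is at most $v_i(x)$. So $\int|p^*|^2ds$ is almost
surely finite up to any finite explosion time, which rules out explosion. Thus
$J(x,i;p^*)\le v_i(x)$.

\step2 For a bounded plan, take $z=V$, take $r$ larger than the bound on the
inventory, and let $t\to\infty$. This gives $V_i(x)\le J(x,i;p)$. Conversely,
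use the feedback $-\frac12\nabla V^R_\epsilon(y)$, and take $z=V^R$ and $r<R$
in \eqref{ito}. The probability of leaving $B_r$ by time $t$ is at most
\[
e^{t\max(\alpha_1,\alpha_2)}\,V_i^R(x)\Big/\min_l\min_{\partial B_r}V_l^R,
\]
which tends to $0$ as $r\uparrow R$. So this plan is bounded, and by
\eqref{ito} it costs at most $V_i^R(x)$. Let $R\to\infty$.
\end{proof}

Under (a) or (c) of Theorem \ref{main}, a large warehouse is therefore almost as
good as an unlimited one. For the costs in (b), the best cost with bounded
inventory exceeds the true optimum by a factor that is unbounded over initial
states.

\subsection{The ergodic system}

Consider one good and three regimes, with all switching rates equal to one:
\begin{equation}\label{erg}
-z_i''+\tfrac14(z_i')^2+\sum_{l=0}^2(z_i-z_l)=f_i-\lambda
\quad\text{in }\R,\quad i=0,1,2 .
\end{equation}
Let $\lambda^*$ be the supremum of those $\lambda$ for which \eqref{erg} has a
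subsolution. Theorem 1.3 of \cite{ABR} is stated for two regimes, and its
extension to finitely many is noted in Remark 1.1 there. It asserts in
particular that every solution bounded below has $\lambda=\lambda^*$. The costs
are assumed coercive and mutually comparable at infinity, and they must satisfy
regularity conditions that follow from $|f_i'|\le C(1+|f_i|)$. With three
regimes, comparability cannot be omitted. We make no claim about the ergodic
system with two regimes.

\begin{theorem}\label{ergthm}
There are $f_0,f_1,f_2\in C^1(\R)$ with
$c\rho-C\le f_i\le C\rho\log^{10}\rho$ and $|f_i'|\le C(1+|f_i|)$, such that
\eqref{erg} has a nonnegative solution for $\lambda=0$, although $\lambda^*>0$.
\end{theorem}

\begin{proof}
Take $Z,f_1,f_2$ from the proof of Theorem \ref{main}(b), with $N=1$,
$a_i=\alpha_i=\nu_i=1$ and $\kappa=10$, so that $\gamma=3$. On level $n$ we
have $\rho\asymp n^{-4}u_n$ and $\log\rho\asymp n$. Hence
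$Z_i\le C\rho\log^4\rho$. Let $\Theta=C_3\rho\log^2\rho$, where $C_3$ is large.
On level $n$, $\Theta\le C\delta_n^{2/3}u_n$.

Let $v$ and $V$ now be the extremal solutions of \eqref{hjb} with the costs
$f_i+\Theta$. The pair $Z$ is a subsolution, so $V\ge Z$. Since
$Z_i'\Theta'\ge0$ and $\frac14(\Theta')^2-\Theta''$ is bounded below, the pair
$Z_i+\Theta+C$ is a supersolution for large $C$. So $v_i\le Z_i+\Theta+C$. The
bounds \eqref{star} therefore hold for the new costs with $q=2/3$, and
$q\gamma=2>1$. By \eqref{small}, $w=V-v$ is not zero.

The costs are even, hence so are $v$, $V$ and $w$. If $w(0)=0$, then also
$w'(0)=0$, and uniqueness for the ordinary differential system \eqref{weq}
would give $w=0$. So $\hat w_1=\max\{w_1,\theta_1w_2\}$ is positive at $0$. It
is even and, as shown in Step 4 of the proof of Theorem \ref{main}(a), it has
no positive local maximum. Therefore $w_1+w_2\ge\hat w_1\ge\hat w_1(0)>0$ on
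$\R$.

Define
\[
f_0=-\Theta''+\tfrac14(\Theta')^2+2\Theta-v_1-v_2 .
\]
Since $\frac14(\Theta')^2\ge C_3^2x^2\log^4\rho$ and $v_i\le Z_i+\Theta+C$, a
large $C_3$ gives $c\rho-C\le f_0\le C\rho\log^4\rho$. By \eqref{apriori} and
the formulas for the costs, each $|f_i'|$ is at most $C\sqrt\rho$ times a power
of $\log\rho$. Hence $|f_i'|\le C(1+|f_i|)$.

By construction, $(\Theta,v_1,v_2)$ solves \eqref{erg} with $\lambda=0$. Now
consider $(\Theta,V_1-\lambda,V_2-\lambda)$. It satisfies the equations with
$i=1,2$ for the constant $\lambda$. For $i=0$ its left side equals
$f_0-w_1-w_2+2\lambda$. This is at most $f_0-\lambda$ when
$\lambda=\hat w_1(0)/3$. Thus $\lambda^*>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} O. Alvarez, A quasilinear elliptic equation in $\R^N$,
\emph{Proc. Roy. Soc. Edinburgh Sect. A} 126 (1996), 911--921.

\bibitem{AC} H. Amann and M. G. Crandall, On some existence theorems for
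semi-linear elliptic equations, \emph{Indiana Univ. Math. J.} 27 (1978),
779--790.

\bibitem{ABR} A. Arapostathis, A. Biswas and P. Roychowdhury, On ergodic
control problem for viscous Hamilton--Jacobi equations for weakly coupled
elliptic systems, arXiv:2106.09497.

\bibitem{BQR} G. Barles, A. Quaas and A. Rodr\'iguez, Large-time behavior of
unbounded solutions of viscous Hamilton--Jacobi equations in $\R^N$,
arXiv:2004.02445.

\bibitem{BSVD} A. Bensoussan, S. P. Sethi, R. Vickson and N. Derzko, Stochastic
production planning with production constraints, \emph{SIAM J. Control Optim.}
22 (1984), 920--935.

\bibitem{BR} V. I. Bogachev and M. R\"ockner, Regularity of invariant measures
on finite and infinite dimensional spaces and applications,
\emph{J. Funct. Anal.} 133 (1995), 168--223.

\bibitem{CLP} A. Cadenillas, P. Lakner and M. Pinedo, Optimal production
management when demand depends on the business cycle, \emph{Oper. Res.} 61
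(2013), 1046--1062.

\bibitem{CCP} E. C. Canepa, D.-P. Covei and T. A. Pirvu, Stochastic production
planning with regime switching, arXiv:2002.09724.

\bibitem{C} D.-P. Covei, Optimal production planning under macroeconomic regime
switches, arXiv:2603.23014.

\bibitem{CP} D.-P. Covei and T. A. Pirvu, An elliptic partial differential
equations system and its application, arXiv:1908.00540.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, Springer, 2001.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Nonlinear elliptic equations with
singular boundary conditions and stochastic control with state constraints. I.
The model problem, \emph{Math. Ann.} 283 (1989), 583--630.

\end{thebibliography}
\end{document}
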